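\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\O{\Omega}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill\square}

\begin{document}

\begin{center}
{\bf A MULTILEVEL SMOOTHING ALGORITHM FOR PROJECTING ONTO A MINKOWSKI SUM OF MANY CONVEX SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} We study how many projections onto individual summands are needed to project a point onto a Minkowski sum of $p$ convex sets in $\R^n$. Let $W$ be the total size of the summands and $\epsilon$ the accuracy in the squared distance. The NESMINO algorithm of Qin and An uses about $pW/\sqrt\epsilon$ projections, and known randomized methods lower the factor $p$ to $\sqrt p$. We prove that $p+\sqrt n\,W/\sqrt\epsilon$ projections suffice, up to a subpolynomial factor, so that the number of summands enters additively. The algorithm is randomized, applies to arbitrary compact convex sets, and returns a point in each of them. For $p\ge n$, the bound is optimal up to the same factor among linear span methods, throughout the range where it beats cutting planes. No algorithm of any kind satisfies a bound of this form with a smaller exponent of $1/\epsilon$, or with the same exponent and a smaller power of $n$.

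\section{Introduction}

The {\em Minkowski sum} of sets $Q_1,\ldots,Q_p\subset\R^n$ consists of the points $q_1+\cdots+q_p$ with $q_i\in Q_i$. Let $\O_1,\ldots,\O_p\subset\R^m$ be nonempty compact convex sets, and let $T_i(z_i)=A_iz_i+a_i$ be affine mappings into $\R^n$. We consider the {\em minimum norm problem}
\begin{equation}\label{prob}
\min\{\|x\|:\;x\in Q\},\qquad Q:=\sum_{i=1}^pT_i(\O_i),
\end{equation}
whose solution $x^*$ is the Euclidean projection of the origin onto $Q$. Write $\O:=\prod_i\O_i$ and $T(z):=\sum_iT_i(z_i)$. A possibly random point $z\in\O$ is called an {\em $\epsilon$-solution} if
\begin{equation}\label{crit}
\E\|T(z)\|^2-\|x^*\|^2\le\epsilon .
\end{equation}
For $x\in Q$, both $\|x-x^*\|^2$ and $2\|x^*\|(\|x\|-\|x^*\|)$ are at most $\|x\|^2-\|x^*\|^2$. Thus \eqref{crit} controls the error in the projection point and in the distance.

The sets are accessed through their projection operators. A {\em query} is one evaluation of one $P_{\O_i}$, together with a bounded number of products with $A_i$ and $A_i^\top$. Given positive bounds $D_i\ge{\rm diam}\,\O_i$, put
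$$W:=\sum_{i=1}^p\|A_i\|D_i,\qquad K:=\frac{W}{\sqrt\epsilon}.$$
Then $W$ bounds the diameter of $Q$, and $1/K$ is the relative accuracy. We assume $K\ge1$. The symbol $\widetilde O$ hides logarithmic factors.

Gilbert's algorithm \cite{G} solves \eqref{prob} in $O(1/\epsilon)$ iterations using support points. Qin and An \cite{QA} applied Nesterov's smoothing \cite{N05} to the dual problem. Their main theorem states that the resulting algorithm, NESMINO, needs $O(\epsilon^{-1/2}\ln(1/\epsilon))$ iterations, and its proof establishes \eqref{crit}. Every iteration projects onto all $p$ sets. With the constants written out, their bound is at best $\widetilde O(pK)$ queries. The accelerated projected gradient method \cite{BT} removes the logarithm. Won, Xu and Lange \cite{WXL} analyzed block descent for projection onto Minkowski sums and obtained faster rates under further assumptions on the sets.

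Two general techniques do better for large $p$. Accelerated randomized coordinate descent \cite{FR,QR} gives $\widetilde O(p+\sqrt pK)$ queries. Woodworth and Srebro \cite{WS} showed that this order is optimal for finite sums with proximal oracles when the dimension is unrestricted. Cutting plane methods with accuracy certificates \cite{NOR,JLSW} need $\widetilde O(n)$ dual gradients, at $p$ queries each. The recent bounds that interpolate between acceleration and cutting planes \cite{OG}, or exploit a non-Euclidean domain \cite{MBGM,LG}, also count full gradients. For summands of comparable size, the best bound we know of in the literature is therefore
\begin{equation}\label{known}
\widetilde O\big(p+\min\{\sqrt p\,K,\;pn\}\big).
\end{equation}

In aggregation problems with many agents and few shared resources, $p$ is much larger than $n$; see \cite{DPOSB} for recent stochastic methods in that setting. This leads to two questions.

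Question 1: Can the coefficient of $K$ be made essentially independent of the number of summands?

Question 2: If so, how small can it be?

We show that, for every fixed integer $J\ge1$, an $\epsilon$-solution can be found with
$$\widetilde O\Big(p+\sqrt n\,(p/n)^{1/(2J)}K\Big)$$
queries (Theorem \ref{main}). The case $J=1$ is the known bound. A slowly growing $J$ gives
\begin{equation}\label{new}
(pK)^{o(1)}\big(p+\sqrt n\,K\big).
\end{equation}
This improves on \eqref{known} when $p\gg n$ and $\sqrt p\ll K\ll p\sqrt n$. Up to the subpolynomial factor, the gain reaches $\min\{\sqrt{p/n},n\}$. Theorem \ref{lower} and Corollary \ref{exps} answer Question 2.

As in \cite{QA}, we smooth the dual problem, but we use $J$ smoothing parameters at once. All summands are smoothed coarsely, and smaller and smaller random samples are smoothed more and more finely. Sampling guided by the dimension goes back to Clarkson \cite{C}, and it underlies the sparsification of sums of norms \cite{JLLS}. Replacing $Q$ by a reweighted sample does not produce points in the sets that were left out. To obtain them we adapt the recursive regularization of Allen-Zhu \cite{AZ} and of Carmon, Jambulapati, O'Carroll and Sidford \cite{CJOS}. Our version needs only a small {\em relative} error in each dual problem, which is what the samples provide.

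Section 2 collects preliminaries, and Section 3 describes the smoothing and the inner solver. Section 4 develops the duality used to recover primal points. Section 5 contains the sampling estimate. The algorithm and the main theorem are in Section 6, and the lower bounds are in Section 7.

\section{Tools of Convex Analysis and Probability}

We write $t_+:=\max\{t,0\}$. If $F$ is convex and $\nabla F$ is $L$-Lipschitz, then \cite[Theorem 2.1.5]{N04}
\begin{equation}\label{coco}
F(v)\ge F(v')+\la\nabla F(v'),v-v'\ra+\frac1{2L}\|\nabla F(v)-\nabla F(v')\|^2 .
\end{equation}
For $0<\rho\le r$, a ball of radius $r$ in $\R^n$ has a $\rho$-net of at most $(3r/\rho)^n$ points. If $v$ is uniform on the unit sphere of a $d$-dimensional subspace, then for every fixed $x$ and $t>0$ we have \cite[Lemma 2.2]{Ball}
\begin{equation}\label{cap}
\Pr\{|\la v,x\ra|>t\|x\|\}\le2e^{-dt^2/2}.
\end{equation}

We first make the summands equal in size.

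\begin{Lemma}\label{normal}
At the price of at most doubling $p$ and $W$, one may assume that
\begin{equation}\label{norm}
{\rm diam}\,\O_i\le1\quad\mbox{and}\quad\|A_i\|\le w:=W/p\qquad\mbox{for all }i.
\end{equation}
\end{Lemma}
{\bf Proof.} Replace $\O_i$ by $\O_i/D_i$ and $A_i$ by $D_iA_i$. Then replace the $i$th summand by $k_i:=\max\{1,\lceil p\|A_i\|/W\rceil\}$ copies of $k_i^{-1}T_i(\O_i)$. We have $\sum_ik_i\le2p$. By convexity $Q$ does not change, and averaging the points found in the $k_i$ copies gives a point of $\O_i$ with the same contribution to the sum. $\h$

\medskip
We assume \eqref{norm} in the construction and analysis of the algorithm. For $z,c\in\O$ and $\mu>0$, define
\begin{equation}\label{hi}
h_i(u):=\max_{\xi_i\in\O_i}\Big\{\la u,A_i(\xi_i-z_i)\ra-\frac\mu2\|\xi_i-c_i\|^2\Big\},\qquad u\in\R^n .
\end{equation}

\begin{Lemma}\label{hlem}
The maximum in \eqref{hi} is attained at $\xi_i(u):=P_{\O_i}(c_i+A_i^\top u/\mu)$. The function $h_i$ is convex and $w$-Lipschitz, and $\nabla h_i(u)=A_i(\xi_i(u)-z_i)$ is $(w^2/\mu)$-Lipschitz. For all $\xi_i\in\O_i$,
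\begin{equation}\label{growth}
h_i(u)\ge\la u,A_i(\xi_i-z_i)\ra-\frac\mu2\|\xi_i-c_i\|^2+\frac\mu2\|\xi_i-\xi_i(u)\|^2 .
\end{equation}
\end{Lemma}
{\bf Proof.} Completing the square gives the maximizer, and strong concavity gives \eqref{growth}. The statements on the gradient are \cite[Theorem 1]{N05}, and $\|\nabla h_i\|\le w$ follows from \eqref{norm}. $\h$

\section{Smoothing and a Randomized Fast Gradient Method}

Our dual objectives will be built from the functions $(h_i-\tau)_+$, which can be smoothed as follows.

\begin{Lemma}\label{smooth}
For $\tau,\kappa>0$ there is a convex, nonnegative, $w$-Lipschitz function $g$ with
$$(h_i-\tau)_+-\kappa\le g\le(h_i-\tau)_+ .$$
Its gradient is $(2w^2/\kappa)$-Lipschitz and can be evaluated with one query.
\end{Lemma}
{\bf Proof.} Let $\bar h$ be the function \eqref{hi} with $\mu+\kappa$ in place of $\mu$. Then $h_i-\kappa/2\le\bar h\le h_i$. Set
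$$g(u):=\max_{0\le\lambda\le1}\Big\{\lambda(\bar h(u)-\tau)-\frac\kappa2\lambda^2\Big\}.$$
This function is convex and nonnegative, and it lies between $(\bar h-\tau)_+-\kappa/2$ and $(\bar h-\tau)_+$. Its gradient is $\lambda(u)\nabla\bar h(u)$, where $\lambda(u)=P_{[0,1]}((\bar h(u)-\tau)/\kappa)$. The first factor is bounded by $1$ and is $(w/\kappa)$-Lipschitz. The second is bounded by $w$ and is $(w^2/\kappa)$-Lipschitz. One projection determines both $\bar h(u)$ and $\nabla\bar h(u)$. $\h$

\medskip
We next consider the problem
\begin{equation}\label{fs}
\min_{u\in\R^n}\;\sum_{k=1}^qF_k(u)+\frac12\|u+y\|^2,
\end{equation}
where $F_k$ is convex with an $L_k$-Lipschitz gradient, $L_k>0$. The constants $L_k$ will differ widely, so we need a cost proportional to $\sum_k(1+\sqrt{L_k})$. A bound of this type is due to Wang and Zhang \cite{WZ}. For completeness we prove it for a variant of the methods in \cite{LZ,AFC}. Put $\sigma_k:=\sqrt{L_k}$ and $N:=\sum_k(1+\sigma_k)$.

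\begin{center}
\begin{tabular}{|l|}
\hline
\qquad\quad{\bf Randomized Fast Gradient Method}\\
\hline
{\small INITIALIZE}: $u=v_k=-y$ and $b_k=\nabla F_k(v_k)$ for all $k$.\\
{\bf Repeat}\\
\qquad Set $\bar u:=\frac1N\big((N-1)u-y-\sum_kb_k\big)$.\\
\qquad Draw one index $k$, with probability $(1+\sigma_k)/N$.\\
\qquad Set $v_k':=(\bar u+\sigma_kv_k)/(1+\sigma_k)$ and $b_k':=\nabla F_k(v_k')$.\\
\qquad Set $u:=\bar u-(b_k'-b_k)/(1+\sigma_k)$, then $v_k:=v_k'$, $b_k:=b_k'$.\\
\hline
\end{tabular}
\end{center}

\begin{Proposition}\label{rfg}
Suppose that $\sum_kF_k$ is $W$-Lipschitz, and let $\tilde u$ solve \eqref{fs}. Then $\|\tilde u+y\|\le W$, and after $t$ steps $\E\|u-\tilde u\|^2\le W^2e^{-t/N}$.
\end{Proposition}
{\bf Proof.} Let $b_k^*:=\nabla F_k(\tilde u)$. Optimality gives $\sum_kb_k^*=-(\tilde u+y)$, so $r:=\|\tilde u+y\|\le W$. Define
$$E_k(v):=F_k(v)-F_k(\tilde u)-\la b_k^*,v-\tilde u\ra\ge0,\qquad\Psi:=\|u-\tilde u\|^2+2\sum_kE_k(v_k).$$
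Initially $\Psi\le2Wr-r^2\le W^2$.

Consider one step, conditionally on the past. Define $v_k',b_k'$ for every $k$ by the formulas in the method, and mark the new state by a superscript $+$. We have $N(\bar u-\tilde u)=(N-1)(u-\tilde u)-\sum_k(b_k-b_k^*)$. Taking the inner product with $2(\bar u-\tilde u)$ gives
$$N\|\bar u-\tilde u\|^2\le(N-1)\|u-\tilde u\|^2-2\sum_k\la b_k-b_k^*,\bar u-\tilde u\ra .$$
Expanding $\|u^+-\tilde u\|^2$ and averaging over the index, we obtain
$$N\,\E\|u^+-\tilde u\|^2\le(N-1)\|u-\tilde u\|^2-2\sum_k\la b_k'-b_k^*,\bar u-\tilde u\ra+\sum_k\frac{\|b_k'-b_k\|^2}{1+\sigma_k}.$$
Since $\bar u-\tilde u=(v_k'-\tilde u)+\sigma_k(v_k'-v_k)$, convexity and \eqref{coco}, applied to $E_k$, give
$$\la b_k'-b_k^*,\bar u-\tilde u\ra\ge(1+\sigma_k)E_k(v_k')-\sigma_kE_k(v_k)+\frac{\|b_k'-b_k\|^2}{2\sigma_k}.$$
Finally, $N\,\E E_k(v_k^+)=(1+\sigma_k)E_k(v_k')+(N-1-\sigma_k)E_k(v_k)$. The last three relations combine to $N\,\E\Psi^+\le(N-1)\Psi$. $\h$

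\section{Duality and Recovery of Points in the Summands}

Let $\varphi(z):=\frac12\|T(z)\|^2$. Fix $z\in\O$ and put $y:=T(z)$. Let $\psi:\R\to[0,\infty)$ be convex, nondecreasing and $1$-Lipschitz, with $\psi(0)=0$. Its conjugate $\psi^*$ takes values in $[0,+\infty]$. For a center $c\in\O$ and $\mu>0$, define with the functions \eqref{hi}
$$f(u):=\sum_{i=1}^p\psi(h_i(u))+\frac12\|u+y\|^2,\qquad I(c,\mu):=\min f\ge0 .$$
In the associated primal problem, each $z_i$ moves a fraction $\lambda_i$ of the way to a point $\xi_i$. For $\lambda\in[0,1]^p$ and $\xi\in\O$, put
\begin{align*}
v(\lambda,\xi)&:=y+\sum_i\lambda_iA_i(\xi_i-z_i),\\
\Phi_{c,\mu}(\lambda,\xi)&:=\frac12\|v(\lambda,\xi)\|^2+\sum_i\Big(\psi^*(\lambda_i)+\frac{\mu\lambda_i}2\|\xi_i-c_i\|^2\Big).
\end{align*}
The next result shows that $I(c,\mu)$ is the largest decrease of $\varphi$ that such a move can achieve, net of the penalties.

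\begin{Proposition}\label{dual}
We have $I(c,\mu)=\varphi(z)-\min\Phi_{c,\mu}$. If $(\lambda,\xi)$ attains the minimum and $v=v(\lambda,\xi)$, then for all $u$,
\begin{equation}\label{gap}
\frac12\|u+v\|^2+\frac\mu2\sum_i\lambda_i\|\xi_i-\xi_i(u)\|^2\le f(u)-I(c,\mu).
\end{equation}
\end{Proposition}
{\bf Proof.} Combine $\psi(h_i(u))+\psi^*(\lambda_i)\ge\lambda_ih_i(u)$ with \eqref{growth} and sum over $i$. For all $u,\lambda,\xi$ this gives
$$f(u)+\Phi_{c,\mu}(\lambda,\xi)\ge\varphi(z)+\frac12\|u+v(\lambda,\xi)\|^2+\frac\mu2\sum_i\lambda_i\|\xi_i-\xi_i(u)\|^2 .$$
Let $u^*$ minimize $f$. By the chain rule there are $\lambda_i\in\partial\psi(h_i(u^*))\subset[0,1]$ with $u^*+v(\lambda,\xi(u^*))=0$. At $(u^*,\lambda,\xi(u^*))$ the inequality is an equality and its last two terms vanish. Both assertions follow. $\h$

\medskip
An approximate dual solution lets us move the center and double $\mu$ while losing little of this decrease. Once $\mu$ is large, the decrease can be realized on known line segments. We write $\lambda\circ d:=(\lambda_1d_1,\ldots,\lambda_pd_p)$.

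\begin{Proposition}\label{recenter}
Let $\hat u\in\R^n$, $\delta:=f(\hat u)-I(c,\mu)$ and $c_i^+:=\xi_i(\hat u)$ for all $i$.\\
{\rm(i)} We have $I(c^+,2\mu)\ge I(c,\mu)-2\delta$.\\
{\rm(ii)} If $\mu\ge pw^2$, then $\displaystyle\varphi(z)-\min_{\lambda\in[0,1]^p}\varphi\big(z+\lambda\circ(c^+-z)\big)\ge I(c,\mu)-2\delta$.
\end{Proposition}
{\bf Proof.} Take $(\lambda,\xi)$ and $v$ as in Proposition \ref{dual}. By \eqref{gap},
$$\Phi_{c^+,2\mu}(\lambda,\xi)\le\Phi_{c,\mu}(\lambda,\xi)+\mu\sum_i\lambda_i\|\xi_i-c_i^+\|^2\le\Phi_{c,\mu}(\lambda,\xi)+2\delta,$$
which proves (i).

For (ii), put $e:=\sum_i\lambda_iA_i(c_i^+-\xi_i)$, so that $T(z+\lambda\circ(c^+-z))=v+e$. The Cauchy--Schwarz inequality gives $\|e\|^2\le pw^2\sum_i\lambda_i\|\xi_i-c_i^+\|^2$. Hence $\|\hat u+v\|^2+\|e\|^2\le2\delta$ by \eqref{gap}. Since $c_i^+$ is the maximizer in \eqref{hi}, we also have $-\la\hat u,e\ra\le\frac\mu2\sum_i\lambda_i\|\xi_i-c_i\|^2$. Therefore
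$$\frac12\|v+e\|^2=\frac12\|v\|^2-\la\hat u,e\ra+\la\hat u+v,e\ra+\frac12\|e\|^2\le\Phi_{c,\mu}(\lambda,\xi)+2\delta ,$$
and (ii) follows from Proposition \ref{dual}. $\h$

\section{Multilevel Sampling of the Dual Objective}

Fix an integer $J\ge1$, with $J=1$ if $p<n$. Define
$$\Lambda:=2+J+\log_2K,\qquad\theta:=(40\Lambda)^{-2},\qquad\alpha:=\theta^J,$$
$$\zeta:=\theta^{J+4}\epsilon,\qquad S:=\lceil\log_2(W^2/\zeta)\rceil .$$
Since $\Lambda\ge3$, we have $S+2\le3+2\log_2K+2(J+4)\log_2(40\Lambda)\le13\Lambda^2$. Thus
\begin{equation}\label{theta}
\theta(S+2)\le1/100 .
\end{equation}
Put $B:=(p/n)^{1/J}$. Level $j=1,\ldots,J$ has a threshold and a sample size
$$\tau_j:=\frac{\zeta}{nB^j},\qquad p_j:=\lceil pB^{1-j}\rceil\le\min\{p,\,2pB^{1-j}\}.$$
In particular $p\tau_J=\zeta$. In Section 4 we now take
$$\psi(t):=\sum_{j=1}^J\theta^j(t-\tau_j)_+ ,\qquad\mbox{and we write}\quad G(u):=\sum_i\psi(h_i(u)).$$

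Let $g_{ij}$ be the function from Lemma \ref{smooth} with $\tau=\tau_j$ and $\kappa=\alpha\tau_j$. Let $\mathcal I_1$ be the list $1,\ldots,p$. For $j\ge2$, let $\mathcal I_j$ be a list of $p_j$ uniformly random indices, all draws being independent. Define
$$\widetilde G_j:=\frac p{p_j}\sum_{i\in\mathcal I_j}g_{ij},\qquad\widetilde G:=\sum_{j=1}^J\theta^j\widetilde G_j,\qquad\tilde f(u):=\widetilde G(u)+\frac12\|u+y\|^2 .$$
Both $G$ and $\widetilde G$ are convex and $W$-Lipschitz, and $\E\widetilde G(u)\le G(u)$ for each fixed $u$.

We need a reverse inequality that is uniform in $u$. The sample at level $j$ is large enough to account for values of $h_i$ up to $\tau_{j-1}$, but it can miss larger ones. Those are also counted at level $j-1$, with $1/\theta$ times the weight, so missing them causes only a relative error of order $\theta$.

\begin{Lemma}\label{sample}
We have
$$\E\sup_{\|u+y\|\le W}\big\{(1-4\theta)G(u)-\widetilde G(u)\big\}\le\frac{\zeta}{100\,\theta^2}+2\zeta .$$
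\end{Lemma}
{\bf Proof.} Put $H_j:=\sum_i(h_i-\tau_j)_+$ and $H_0:=0$, so that $G=\sum_j\theta^jH_j$. Let $Y_1:=\sum_ig_{i1}$, and let $Y_j:=\sum_i\min\{g_{ij},\tau_{j-1}\}$ for $j\ge2$.

Considering the cases $h_i\le\tau_j$ and $h_i>\tau_j$, we see from Lemma \ref{smooth} that
$$(h_i-\tau_j)_+\le g_{ij}+\alpha(h_i)_+ .$$
Here $\alpha\sum_i(h_i)_+\le\alpha(H_J+p\tau_J)\le G+\zeta$. For $j\ge2$, the bound $g_{ij}\le(h_i)_+$ gives
$$g_{ij}\le\min\{g_{ij},\tau_{j-1}\}+(h_i-\tau_{j-1})_+ .$$
Consequently $H_j\le Y_j+H_{j-1}+G+\zeta$ for all $j\ge1$. Multiply by $\theta^j$, sum over $j$, and use $\sum_j\theta^j\le2\theta$. This yields $(1-3\theta)G\le\sum_j\theta^jY_j+\zeta$, and hence
\begin{equation}\label{det}
(1-4\theta)G-\widetilde G\le Z+\zeta,
\end{equation}
where $Z:=\sum_j\theta^jZ_j$ and $Z_j:=(1-\theta)Y_j-\widetilde G_j$.

Fix $u$. We have $Z_1(u)\le0$. For $j\ge2$, let $X_1,\ldots,X_{p_j}$ be the values of $\min\{g_{ij}(u)/\tau_{j-1},1\}$ along the list $\mathcal I_j$. They are independent, lie in $[0,1]$, and have mean $\bar X=Y_j(u)/(p\tau_{j-1})$. From $e^{-\theta x}\le1-\theta(1-\theta)x$ on $[0,1]$ we obtain
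$$\E\exp\Big(\frac{\theta p_j}{p\tau_{j-1}}Z_j(u)\Big)\le\E\exp\Big(\theta(1-\theta)p_j\bar X-\theta\sum_kX_k\Big)\le1 .$$
Since $p_j/(p\tau_{j-1})\ge n/\zeta$, Jensen's inequality gives $\E e^{\beta Z_j(u)}\le1$ for all $0\le\beta\le\theta n/\zeta$. The levels are independent, so $\E e^{\theta nZ(u)/\zeta}\le1$.

Let $\mathcal N$ be a $(\zeta/W)$-net of the ball $\|u+y\|\le W$ with at most $(3W^2/\zeta)^n$ points. Bounding the maximum of the exponentials by their sum, and using Jensen's inequality and \eqref{theta}, we get
$$\E\max_{u\in\mathcal N}Z(u)\le\frac\zeta{\theta n}\ln|\mathcal N|\le\frac{\zeta(S+2)}\theta\le\frac\zeta{100\,\theta^2}.$$
Each $Z_j$ is $2W$-Lipschitz, so $Z$ is $W$-Lipschitz. Passing from the net to the ball thus costs at most $\zeta$, and \eqref{det} completes the proof. $\h$

\medskip
The function $\tilde f$ has the form \eqref{fs}, with a term $\theta^j(p/p_j)g_{ij}$ for every entry $i$ of every list $\mathcal I_j$. By Lemma \ref{smooth} we can take $L_k=pw^2/(p_j\alpha\tau_j)$ for such a term. The square roots of these constants at level $j$ add up to
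$$w\sqrt{\frac{p\,p_j}{\alpha\tau_j}}\le W\sqrt{\frac{2nB}{\alpha\zeta}}=\theta^{-J-2}\sqrt{2nB}\,K .$$
This bound is the same at every level, because the smaller sample offsets the finer smoothing. Therefore
\begin{equation}\label{Nbound}
N\le J\big(p+\theta^{-J-2}\sqrt{2nB}\,K\big).
\end{equation}

\begin{Proposition}\label{solve}
Let $\hat u$ be the result of $\lceil2NS\rceil$ steps of the randomized fast gradient method on $\tilde f$. Computing $\hat u$ takes $O(NS)$ queries, and
$$\E f(\hat u)-I(c,\mu)\le5\theta I(c,\mu)+\zeta/\theta^2 .$$
\end{Proposition}
{\bf Proof.} The initialization takes at most $N$ queries, and each step takes one. Let $u^*$ minimize $f$ and let $\tilde u$ minimize $\tilde f$. Then $\|\tilde u+y\|\le W$ and $\E\tilde f(\tilde u)\le\E\tilde f(u^*)\le I(c,\mu)$. Lemma \ref{sample} gives
$$(1-4\theta)\,\E f(\tilde u)\le I(c,\mu)+\frac\zeta{100\,\theta^2}+2\zeta .$$
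By Proposition \ref{rfg}, $\E\|\hat u-\tilde u\|^2\le W^2e^{-2S}\le\zeta^2/W^2$. Hence
$$\E[f(\hat u)-f(\tilde u)]\le\E\Big[2W\|\hat u-\tilde u\|+\frac12\|\hat u-\tilde u\|^2\Big]\le3\zeta .$$
The claim follows because $\theta\le1/100$ and $(1-4\theta)^{-1}\le1+5\theta$. $\h$

\section{Multilevel Algorithm for Minimum Norm Problems}

Each round of the algorithm solves $S+1$ dual problems, with fresh samples, to find a new point $c_i$ in every set. It then minimizes $\varphi$ over the product of the segments $[z_i,c_i]$.

\begin{center}
\begin{tabular}{|l|}
\hline
\qquad\qquad\qquad{\bf Multilevel Smoothing Algorithm}\\
\hline
{\small INITIALIZE}: $z_i^0:=P_{\O_i}(0)$ and $z_i:=P_{\O_i}\big(z_i^0-A_i^\top T(z^0)/(pw^2)\big)$.\\
{\bf Repeat $R:=\lceil2S/\alpha\rceil$ times}\\
\quad 1. Set $y:=T(z)$ and $c:=z$.\\
\quad 2. For $s=0,\ldots,S$:\\
\qquad\quad set $\mu:=2^s\tau_J$ and draw the lists $\mathcal I_2,\ldots,\mathcal I_J$;\\
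\qquad\quad compute $\hat u$ as in Proposition \ref{solve};\\
\qquad\quad set $c_i:=P_{\O_i}(c_i+A_i^\top\hat u/\mu)$ for all $i$.\\
\quad 3. Minimize $\varphi(z+\lambda\circ(c-z))$ over $\lambda\in[0,1]^p$ to within $\alpha\theta\epsilon$,\\
\qquad\quad and set $z:=z+\lambda\circ(c-z)$.\\
{\bf Return} $z$.\\
\hline
\end{tabular}
\end{center}

\begin{Theorem}\label{main}
There is an absolute constant $C$ with the following property. For every instance of \eqref{prob} and every integer $J\ge1$, the multilevel smoothing algorithm, applied after Lemma \ref{normal}, returns an $\epsilon$-solution $z\in\O$ using at most
$$\big(C(J+\ln K)\big)^{4J+12}\left(p+\sqrt n\,\Big(\frac pn\Big)^{1/(2J)}\frac W{\sqrt\epsilon}\right)$$
queries.
\end{Theorem}
{\bf Proof.} Lemma \ref{normal} affects only $C$. If $p<n$, the algorithm runs with one level, and the bound for $J=1$ implies the others. So we may use the parameters of Section 5.

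Let $z^*$ minimize $\varphi$ on $\O$, and put $\Delta(z):=\varphi(z)-\varphi(z^*)$. The gradient of $\varphi$ is $pw^2$-Lipschitz, and the initialization is one projected gradient step. By \cite[Theorem 3.1]{BT}, it gives $\Delta(z)\le\frac12pw^2\|z^0-z^*\|^2\le W^2/2$.

Consider one round, conditionally on its starting point $z$, and let $z^+$ be its result. Let $I_s$ be the value of $I(c,\mu)$ for the dual problem solved at stage $s$. Since $\psi(t)\ge\alpha(t-\tau_J)$, we have $\psi^*(\alpha)\le\alpha\tau_J$. Use Proposition \ref{dual} with the trial point $\lambda_i=\alpha$, $\xi=z^*$. By convexity of $\varphi$,
\begin{equation}\label{I0}
I_0\ge\alpha\Delta(z)-\tfrac32\alpha p\tau_J\ge\alpha\Delta(z)-\zeta .
\end{equation}
Let $I_{S+1}$ be $\varphi(z)$ minus the minimum in Step 3. At the last stage $\mu=2^S\zeta/p\ge pw^2$. We can thus apply Proposition \ref{recenter}(i) for $s<S$ and Proposition \ref{recenter}(ii) for $s=S$. Together with Proposition \ref{solve}, they give
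$$\E I_{s+1}\ge(1-10\theta)\,\E I_s-2\zeta/\theta^2,\qquad s=0,\ldots,S.$$
By \eqref{theta} and $I_0\ge0$, it follows that $\E I_{S+1}\ge\frac12I_0-\zeta/(50\theta^3)$. Now use \eqref{I0}, the identity $\zeta/\theta^3=\alpha\theta\epsilon$, and the tolerance in Step 3 to obtain
$$\E\Delta(z^+)\le(1-\alpha/2)\Delta(z)+2\alpha\theta\epsilon .$$
After $R$ rounds,
$$\E\Delta(z)\le\tfrac12W^2e^{-S}+4\theta\epsilon\le\tfrac12\zeta+4\theta\epsilon\le\epsilon/2,$$
which is \eqref{crit}. The point $z$ stays in $\O$ by convexity.

Step 3 makes no projections, so the total number of queries is $O(RS^2N)$. We have $R=O(S\theta^{-J})$ and $S,J\le1/\theta$. By \eqref{Nbound}, the total is $O\big(\theta^{-2J-6}(p+\sqrt{nB}\,K)\big)$, and $\theta^{-2J-6}=(40\Lambda)^{4J+12}$. $\h$

\begin{Corollary}\label{cor}
Let $\ell:=\ln(16pK)$. An $\epsilon$-solution of \eqref{prob} can be found with
$$e^{O(\sqrt{\ell\ln\ell})}\Big(p+\sqrt{\min\{n,p\}}\;\frac W{\sqrt\epsilon}\Big)$$
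queries.
\end{Corollary}
{\bf Proof.} Take $J=\lceil\sqrt{\ell/\ln\ell}\,\rceil$ if $p\ge n$, and $J=1$ otherwise. $\h$

\begin{Example}{\rm
Take $p=n^3$ sets of diameter one in $\R^n$, with $A_i$ the identity and relative accuracy $1/K=n^{-5/2}$. The bound for NESMINO is $\widetilde O(n^{11/2})$ queries. Coordinate descent and cutting planes both give $\widetilde O(n^4)$. Corollary \ref{cor} gives $n^{3+o(1)}$, and $n^3$ queries are needed just to visit every set.}
\end{Example}

\begin{Remark}{\rm
Theorem \ref{main} bounds queries, not running time. Outside Step 3, a query is accompanied by $O(m+n)$ arithmetic operations and the drawing of an index. Step 3 is a box-constrained least squares problem with an explicit $n\times p$ matrix. It is solvable in polynomial time, and its cost is not counted. The constants in the analysis are large, and we make no claim about practical speed.}
\end{Remark}

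\section{Worst-Case Examples}

In this section $Q=a+\O_1+\cdots+\O_p\subset\R^n$ and $D_i=3$, so $W=3p$. An algorithm knows $n$, $p$ and $a$, and learns about the sets only through queries. It may use randomness and unlimited computation, and it may output any $\hat x\in\R^n$.

We call it a {\em linear span algorithm} if each query point lies in the span of $a$ and the earlier answers. NESMINO and coordinate descent, started from the origin, are of this kind, and so is the algorithm of Section 6.

The construction below uses random chains as in \cite{WS}. Their links are hidden among many components, as in \cite{CJJS}, and are screened by a set that plays the role of the wall function of \cite{BJLLS}.

\begin{Theorem}\label{lower}
Let $2\le n\le p$, let $k$ be a positive integer, and consider an algorithm that makes at most $pk/256$ queries.\\
{\rm(i)} If it is a linear span algorithm and $4k\le n$, then on some instance
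$$\E\|\hat x-x^*\|^2\ge2^{-9}\,n/k^2 .$$
{\rm(ii)} If $128k^2\ln p\le n$, then, with no restriction on the algorithm, on some instance
$$\E\|\hat x-x^*\|^2\ge2^{-14}\,n/(k^3\ln p).$$
\end{Theorem}
{\bf Proof.} In case (i) put $M:=\lfloor n/(4k)\rfloor$ and $t:=0$. In case (ii) put $M:=\lfloor n/(128k^2\ln p)\rfloor$ and $t:=\sqrt{32\ln p/n}$. Let $\beta:=1/(k(k+1))$ and $P:=\lfloor p/M\rfloor$. In both cases
$$M(k+1)\le n/2,\qquad P\ge4k,\qquad t\le1/2,\qquad2t^2M\le\beta .$$
It suffices to give a random instance on which every deterministic algorithm of the stated kind has mean squared error at least $M/(64k)$.

\medskip
{\em The instance.} Fix orthonormal vectors $e,v_{10},\ldots,v_{M0}$. Let $v_{lj}$, for $1\le l\le M$ and $1\le j\le k$, be a uniformly random orthonormal family orthogonal to them. Define the {\em links} $d_{lj}:=v_{l,j-1}-v_{lj}-\beta e$ and the set
$$\mathcal C:=\{q\perp e:\;\|q\|\le2t,\;|\la q,v_{lj}\ra|\le2t^2\mbox{ for all }l\mbox{ and }0\le j\le k\}.$$
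Fix $M$ disjoint groups of $P$ indices. Independently in each group $l$, choose distinct uniformly random {\em hosts} for $d_{l1},\ldots,d_{lk}$. Let $\O_i$ be the convex hull of $0$, the set $\mathcal C-\beta e$, and the link hosted by $i$, if there is one. All these points have norm at most $3/2$.

Put $m_j:=\frac1{k+1}+\beta(\frac k2-j)$ for $0\le j\le k$. These numbers sum to $1$ and are at least $1/(4k)$. Put $\lambda_j:=m_j+\cdots+m_k\in[0,1]$ and
$$u^*:=e+\sum_l\sum_{j=0}^km_jv_{lj},\qquad a:=-u^*-\sum_l\sum_{j=1}^k\lambda_jd_{lj}.$$
The sum telescopes to $a=-(1-\beta M\sum_{j\ge1}\lambda_j)e-\sum_lv_{l0}$, so $a$ is not random. We have $\la u^*,d_{lj}\ra=0$, and $\la u^*,q-\beta e\ra\le2t^2M-\beta\le0$ for $q\in\mathcal C$. Thus $-u^*\in Q$ and $\la u^*,x+u^*\ra\le0$ for all $x\in Q$. Hence $x^*=-u^*$.

\medskip
{\em A simulated run.} Initially only the vectors $v_{l0}$ are {\em revealed}. When the host of $d_{lj}$ is queried and $v_{l,j-1}$ is already revealed, we reveal $v_{lj}$ and $d_{lj}$. Let $V$ be the span of $e$ and the revealed vectors. Define $\mathcal C'\supset\mathcal C$ by dropping the constraints that involve unrevealed vectors. Define $\O_i'$ like $\O_i$, but with $\mathcal C'$ and without any unrevealed link. In the simulated run, a query $(i,x)$ is answered, after this update, by $x':=P_{\O_i'}(x)$. Given the hosts and everything revealed so far, each unrevealed vector is uniform on the unit sphere of $V^\perp$.

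Write $x'$ as a convex combination of $0$, a point $q-\beta e$ with $q\in\mathcal C'$, and the revealed link of $i$, if any. Choose $q$ by a rule that uses only revealed data. Put $g:=x-x'$, and let $g^\perp$ be its component in $V^\perp$. Call the query {\em good} if
$$|\la q,v\ra|\le t\|q\|\quad\mbox{and}\quad|\la g,v\ra|\le t\|g^\perp\|\qquad\mbox{for every unrevealed }v.$$

We claim that a good query is answered correctly. The first condition gives $q\in\mathcal C$, so $x'\in\O_i$. If $i$ hosts no unrevealed link, then $\O_i\subset\O_i'$ and the claim follows. Otherwise its link is $d=v-v'-\beta e$, with both $v$ and $v'$ unrevealed. The point $q':=2tg^\perp/\|g^\perp\|$, taken to be $0$ if $g^\perp=0$, lies in $\mathcal C'$. Therefore
$$\la g,d\ra\le2t\|g^\perp\|-\beta\la g,e\ra=\la g,q'-\beta e\ra\le\la g,x'\ra .$$
So $\la g,\omega-x'\ra\le0$ for all $\omega$ in the convex hull of $\O_i'\cup\{d\}$, which contains $\O_i$. This proves $x'=P_{\O_i}(x)$.

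In case (i) we have $\mathcal C'=\{0\}$. By induction all queries and answers lie in $V$, so every query is good. In case (ii), $M(k+1)+1\le n/2$, so $\dim V^\perp\ge n/2$. By \eqref{cap}, each of the inequalities defining goodness fails with probability at most $2p^{-8}$. There are at most $2p^3$ of them in a run. In both cases, the real and simulated runs agree with probability at least $7/8$.

\medskip
{\em Few links are revealed.} Call $d_{lj}$ {\em cheap} if, in the simulated run, it is revealed by one of the first $\lfloor P/16\rfloor$ queries to group $l$ after $v_{l,j-1}$ is revealed. Condition on all vectors and on all hosts other than those of $d_{lj},\ldots,d_{lk}$. Until $d_{lj}$ is revealed, the run follows a fixed sequence of queries. Its host is uniform among at least $P/2$ indices. So it is cheap with probability at most $1/8$.

Every other revealed link uses more than $P/16$ queries to its group, and these sets of queries are disjoint. Since $p\le2MP$, there are at most $(16/P)(pk/256)\le Mk/8$ such links. On average, then, at least $3Mk/4$ vectors remain unrevealed.

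Let $U$ be the number of pairs $(l,j)$ with $j\ge1$ and $\la\hat x,v_{lj}\ra\ge0$. By symmetry of the unrevealed vectors, $\E U\ge3Mk/8$ in the simulated run. As $U\le Mk$, we get $\E U\ge Mk/4$ in the real run. Finally, $\la x^*,v_{lj}\ra=-m_j\le-1/(4k)$, so
$$\E\|\hat x-x^*\|^2\ge\frac{\E U}{16k^2}\ge\frac M{64k}.$$
This proves the theorem. $\h$

\medskip
Suppose that $100p/\sqrt n\le K\le p\sqrt n$. Part (i), with $k=\lfloor\sqrt nK/(100p)\rfloor$, shows that a linear span algorithm needs $\Omega(\sqrt nK)$ queries. For smaller $K$, the bound \eqref{new} is $p^{1+o(1)}$, and returning a point of every set requires $p$ queries. Thus \eqref{new} is optimal in this class, up to the factor $p^{o(1)}$, whenever $n\le p$ and $K\le p\sqrt n$. For unrestricted algorithms we have the following.

\begin{Corollary}\label{exps}
Let $b_1,b_2\ge0$. Suppose that some algorithm finds an $\epsilon$-solution of every instance with $n\le p$ using $(pK)^{o(1)}(p+n^{b_1}K^{b_2})$ queries. Then $b_2\ge1$, and if $b_2=1$ then $b_1\ge1/2$.
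\end{Corollary}
{\bf Proof.} Fix $0<\gamma<1$ and $0<\eta<\gamma/2$. Let $p\to\infty$ with $n=\lceil p^\gamma\rceil$ and $k=\lceil p^\eta\rceil$. Take $\epsilon$ to be half the bound in Theorem \ref{lower}(ii), so that $K=p^{1-\gamma/2+3\eta/2+o(1)}$. More than $p^{1+\eta}/256$ queries are needed. Hence
$$b_1\gamma+b_2(1-\gamma/2+3\eta/2)\ge1+\eta .$$
Letting $\eta\to0$ gives $b_1\gamma+b_2(1-\gamma/2)\ge1$ for all $\gamma\in(0,1)$, which implies both claims. $\h$

\section{Conclusions}

Up to a subpolynomial factor, $p+\sqrt n\,W/\sqrt\epsilon$ projections onto the summands are enough to approximate the projection onto a Minkowski sum and to decompose it into points of the summands. The coefficient $\sqrt n$ replaces $p$ in the theorem of Qin and An, and $\sqrt p$ in the bounds for randomized methods. There is no gain over \eqref{known} when $p\le n$ or $K\ge p\sqrt n$.

For unrestricted algorithms we have determined the best bound of additive form, but not the whole trade-off. With $kp^{1+o(1)}$ queries to sets of bounded diameter, our algorithm reaches squared error $n/k^2$, whereas Theorem \ref{lower}(ii) only excludes errors below about $n/k^3$. We also do not know whether the subpolynomial factor can be replaced by a power of a logarithm.

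\begin{thebibliography}{99}
\small
\bibitem{AFC} A. Alacaoglu, O. Fercoq, V. Cevher, Random extrapolation for primal-dual coordinate descent, ICML, 2020.
\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, NeurIPS, 2018.
\bibitem{Ball} K. Ball, An elementary introduction to modern convex geometry, in Flavors of Geometry, Cambridge University Press, 1997.
\bibitem{BT} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183--202.
\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford, Complexity of highly parallel non-smooth convex optimization, NeurIPS, 2019.
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, COLT, 2021.
\bibitem{CJOS} Y. Carmon, A. Jambulapati, L. O'Carroll, A. Sidford, Extracting dual solutions via primal optimizers, arXiv:2412.02949.
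\bibitem{C} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995), 488--499.
\bibitem{DPOSB} B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, F. Bach, Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints, arXiv:2602.06637.
\bibitem{FR} O. Fercoq, P. Richt\'arik, Accelerated, parallel, and proximal coordinate descent, SIAM J. Optim. 25 (2015), 1997--2023.
\bibitem{G} E. G. Gilbert, An iterative procedure for computing the minimum of a quadratic form on a convex set, SIAM J. Control 4 (1966), 61--80.
\bibitem{JLLS} A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford, Sparsifying sums of norms, FOCS, 2023.
\bibitem{JLSW} H. Jiang, Y. T. Lee, Z. Song, S. C.-w. Wong, An improved cutting plane method for convex optimization, convex-concave games, and its applications, STOC, 2020.
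\bibitem{LZ} G. Lan, Y. Zhou, An optimal randomized incremental gradient method, Math. Program. 171 (2018), 167--215.
\bibitem{LG} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910.
\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, M. Molina, Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization, arXiv:2609.21880.
\bibitem{NOR} A. Nemirovski, S. Onn, U. G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010), 52--78.
\bibitem{N04} Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{N05} Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005), 127--152.
\bibitem{OG} M. Obozov, A. Gasnikov, Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288.
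\bibitem{QA} X. Qin, N. T. An, Smoothing algorithms for computing the projection onto a Minkowski sum of convex sets, arXiv:1801.08285.
\bibitem{QR} Z. Qu, P. Richt\'arik, Coordinate descent with arbitrary sampling I: algorithms and complexity, Optim. Methods Softw. 31 (2016), 829--857.
\bibitem{WZ} N. Wang, S. Zhang, A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers, SIAM J. Optim. 34 (2024).
\bibitem{WXL} J.-H. Won, J. Xu, K. Lange, Projection onto Minkowski sums with application to constrained learning, ICML, 2019.
\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016; arXiv:1605.08003.
\end{thebibliography}

\end{document}
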